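# A Short Proof of the Half-Collider Criterion for Block-Coordinate Descent in Cyclic Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drton, Fox and Wang introduced a block-coordinate descent algorithm for likelihood inference in linear structural equation models with feedback. They solved its updates in closed form, and they showed that the updates are generically unique and feasible exactly when the path diagram contains certain systems of half-collider paths. We give short, self-contained proofs of both results in full generality. The closed form comes from one row operation and the Cauchy–Schwarz inequality. Necessity of the path condition comes from one nonzero term of a sparse determinant, and sufficiency from the leading coefficient of a univariate polynomial. No theory of trek separation and no expansion over directed cycles is needed. The argument also turns the path condition into a bipartite matching condition.

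## 1. Introduction

In a linear structural equation model, each observed variable is a linear function of other variables plus noise. A mixed graph records the direct effects and the correlations among the noise terms (Wright, 1921; Bollen, 1989). Maximum likelihood estimates usually have to be computed iteratively. For acyclic graphs without bows, Drton, Eichler and Richardson (2009) do so by refitting one node at a time. Drton, Fox and Wang (2019), henceforth DFW, extend this block-coordinate descent (BCD) method to arbitrary mixed graphs.

Our subject is the main theorem of DFW, their Theorem 3. It characterizes the graphs for which BCD is well-defined for generic data and starting values. It builds on their closed formula for an update (Theorem 1) and their criterion for a single update to be unique (Theorem 2). We prove all three and keep these numbers. References to DFW follow the 2016 arXiv version, and we know of no proof of the characterization other than theirs.

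The argument below simplifies four steps.

1. DFW obtain the closed formula from a rotation, a QR decomposition and a univariate calculus problem. We use the Cauchy–Schwarz inequality, as in the textbook derivation of Fisher's linear discriminant.
2. For collinear updates, DFW prove an orthogonality lemma by expanding a determinant over directed cycles. We observe that the block likelihood depends on a single vector, which makes that lemma unnecessary.
3. To find the paths, DFW combine the Cauchy–Binet formula with a result on trek separation by Sullivant, Talaska and Draisma (2010). We remove the matrix inverse from the rank condition and read the paths off a matching.
4. For the converse, DFW modify and order the paths to make a matrix triangular. We take the paths as given and extract a leading coefficient, which is the determinant of a diagonal matrix.

Several ideas are inherited. Conditioning one error term on the others is the device of Drton, Eichler and Richardson (2009). Row updates through cofactors also occur in signal processing (Gales, 1999; Ono, 2011). The passage from matchings to disjoint paths is the idea behind the duality of transversal matroids and strict gammoids (Ingleton and Piff, 1973), which Ardila (2006) explains through orthogonal subspaces. Related rank conditions appear in van der Woude (1991) and in Drton, Foygel and Sullivant (2011, Lemma 2). From DFW we retain the rank condition itself, the use of parameters supported on the paths, and the use of a perfectly fitting data set to control all iterations. None of these results is assumed in our proofs.

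Section 2 sets up the models, and Section 3 solves the block update. Section 4 gives the characterization, with proofs completed in Appendix A. Section 5 contains closing remarks.

## 2. Linear structural equation models

### 2.1. Basics

Let $G=(V,E_\to,E_\leftrightarrow)$ be a mixed graph without self-loops. Directed cycles are allowed, and so are several edges between the same two nodes. Write $\mathrm{pa}(i)=\{j:j\to i\}$ and $\mathrm{sib}(i)=\{j:j\leftrightarrow i\}$. The parameter space $\Theta$ consists of the pairs $(B,\Omega)$ of real $V\times V$ matrices such that

- $\Lambda:=I-B$ is invertible, and $\beta_{jk}=0$ unless $k\to j$;
- $\Omega$ is symmetric positive definite, and $\omega_{jk}=0$ unless $j=k$ or $j\leftrightarrow k$.

Each pair specifies a centered normal distribution with inverse covariance matrix $K=\Lambda^T\Omega^{-1}\Lambda$.

Subscripts denote submatrices, $\Omega_{W,W}^{-1}$ means $(\Omega_{W,W})^{-1}$, and $e_j$ is a standard basis vector. Empty determinants equal one. Whenever a node $i$ is fixed, we abbreviate
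$$
W=V\setminus\{i\},\qquad P=\mathrm{pa}(i),\qquad Q=\mathrm{sib}(i).
$$

### 2.2. Likelihood inference

Fix $N\ge |V|$, let the data matrix $Y\in\mathbb R^{V\times N}$ have rank $|V|$, and put $S=YY^T/N$. Up to constants, the log-likelihood is
$$
\ell(B,\Omega)=\log\det K-\operatorname{tr}(KS)=-\log\det S+\sum_j(\log\lambda_j-\lambda_j), \tag{2.1}
$$
where the $\lambda_j$ are the eigenvalues of $S^{1/2}KS^{1/2}$. Each summand is largest at $\lambda_j=1$. Hence any pair with $K=S^{-1}$ is a global maximizer.

The triples $(Y,B,\Omega)$ just described form a nonempty open subset $\mathcal X$ of the Euclidean space of their free entries. A property holds for *generic* triples if it holds outside the zero set of a nonzero polynomial. Such a zero set has measure zero and, in particular, contains no nonempty open set.

## 3. Block-coordinate descent for cyclic mixed graphs

### 3.1. Block update problem

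The update at node $i$ maximizes $\ell$ over $\Theta$ with $B_{W,V}$ and $\Omega_{W,W}$ held at their current values. We call it *well-defined* if there is exactly one maximizer. This is what DFW call a unique and feasible update. One iteration of the BCD algorithm updates every node in turn.

As coordinates for the update we use
$$
\alpha=(\Omega_{i,Q},B_{i,P})^T\in\mathbb R^m,\qquad \tau=\omega_{ii}-\Omega_{i,W}\Omega_{W,W}^{-1}\Omega_{W,i},
$$
where $m=|Q|+|P|$. Positive definiteness of $\Omega$ amounts to $\tau>0$. The matrices
$$
\Delta=\Omega_{W,W}^{-1}\Lambda_{W,V},\qquad M=\big((\Delta_{Q,V})^T,\ I_{V,P}\big)
$$
stay fixed during the update. Set $r=e_i-M\alpha$, so that
$$
r^T=\Lambda_{i,V}-\Omega_{i,W}\Omega_{W,W}^{-1}\Lambda_{W,V}.
$$

Thus $r^T$ is row $i$ of $\Lambda$ minus a combination of the other rows. It follows that $\det\Lambda=w^Tr$, where $w$ is the fixed vector of cofactors of row $i$. The formulas for a partitioned matrix give
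$$
\det\Omega=\tau\det\Omega_{W,W},\qquad K=(\Lambda_{W,V})^T\Omega_{W,W}^{-1}\Lambda_{W,V}+\frac{rr^T}{\tau}.
$$
Substituting in (2.1), we obtain
$$
\ell=\text{const}+\log\big[(w^Tu)^2\big]-u^TSu,\qquad u=\frac{e_i-M\alpha}{\sqrt\tau}. \tag{3.1}
$$
The feasible points are those with $\tau>0$ and $w^Tu\ne0$.

To eliminate $\tau$, put
$$
y=Y^Te_i,\qquad X=Y^TM,\qquad c_0=w_i,\qquad c=-M^Tw .
$$
Then $y-X\alpha=Y^Tr$ and $c_0+c^T\alpha=\det\Lambda$. In particular $(c_0,c)\neq0$, because the current $\Lambda$ is invertible. Every feasible $\alpha$ has $r\ne0$, so (3.1) is uniquely maximized in $\tau$ by
$$
\tau=\|y-X\alpha\|^2/N>0. \tag{3.2}
$$
The resulting value is a constant minus $\log g(\alpha)$, where
$$
g(\alpha)=\frac{\|y-X\alpha\|^2}{(c_0+c^T\alpha)^2},\qquad c_0+c^T\alpha\ne0. \tag{3.3}
$$
The solutions of the update problem therefore correspond bijectively to the minimizers of $g$.

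### 3.2. Minimizing a ratio of quadratic functions

The next result does not require its inputs to come from a graph.

**Theorem 1.** *Consider (3.3) for any $y\in\mathbb R^N$, any $X\in\mathbb R^{N\times m}$ of rank $m$, and any $(c_0,c)\neq0$. Define*
$$
H=X^TX,\qquad \hat\alpha=H^{-1}X^Ty,\qquad y_0=\|y-X\hat\alpha\|,\qquad d=c_0+c^T\hat\alpha .
$$

*(i) For $d\ne0$, the only minimizer of $g$ is $\hat\alpha+(y_0^2/d)H^{-1}c$.*

*(ii) For $d=0$ and $y_0=0$, the minimizers are the points $\hat\alpha+\lambda H^{-1}c$ with $\lambda\ne0$.*

*(iii) For $d=0$ and $y_0>0$, there is no minimizer.*

*Proof.* Write $\alpha=\hat\alpha+\delta$ and $\kappa=c^TH^{-1}c$. If $d=0$, then $c\ne0$ and so $\kappa>0$. By Pythagoras' theorem,
$$
g=\frac{y_0^2+\delta^TH\delta}{(d+c^T\delta)^2}.
$$

Suppose $y_0>0$. The Cauchy–Schwarz inequality for the nonzero vectors $a=(d/y_0,\,H^{-1/2}c)$ and $b=(y_0,\,H^{1/2}\delta)$ gives
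$$
g=\frac{\|b\|^2}{\langle a,b\rangle^2}\ge\frac1{\|a\|^2}.
$$
Equality holds exactly when $a$ is a multiple of $b$, in which case the denominator is nonzero. The first coordinates force the multiplier to be $d/y_0^2$, so the condition is $d\,\delta=y_0^2H^{-1}c$. For $d\neq0$, this gives the point in (i). For $d=0$, it has no solution, yet $g$ tends to $1/\kappa=1/\|a\|^2$ along $\delta=\lambda H^{-1}c$ as $\lambda\to\infty$. This is (iii).

Suppose $y_0=0$. For $d\ne0$, the function $g$ vanishes exactly at $\delta=0$, which completes (i). For $d=0$, Cauchy–Schwarz gives $g=\delta^TH\delta/(c^T\delta)^2\ge1/\kappa$, with equality exactly at the nonzero multiples of $H^{-1}c$. This is (ii). ∎

## 4. Properties of the block-coordinate descent algorithm

### 4.1. Existence and uniqueness of optima in block updates

Two conditions govern the update at node $i$:

- **(A1)$_i$** The matrix $(y,X)$ has full column rank.
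- **(A2)$_i$** The number $d=c_0+c^T\hat\alpha$, which is defined under (A1)$_i$, is nonzero.

Since $(y,X)=Y^T(e_i,M)$ and $Y^T$ is injective, (A1)$_i$ says that $(e_i,M)$ has full column rank. In particular, it does not depend on $Y$.

**Theorem 2.** *For every triple in $\mathcal X$, the update at $i$ is well-defined if and only if (A1)$_i$ and (A2)$_i$ hold. Under (A1)$_i$, it is well-defined as soon as a maximizer exists.*

*Proof.* The substitution $z=\tau^{-1/2}(1,-\alpha^T)^T$ maps $\mathbb R^m\times(0,\infty)$ bijectively onto an open half-space, and $u=(e_i,M)z$. If (A1)$_i$ fails, any $z$ can be moved slightly along the kernel of $(e_i,M)$ without changing $u$. By (3.1), this preserves feasibility and likelihood, so no maximizer is unique.

If (A1)$_i$ holds, then $X$ has rank $m$ and $y_0>0$. Theorem 1 yields exactly one maximizer when $d\ne0$, and none when $d=0$. ∎

### 4.2. Well-defined BCD iterations

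Eliminating the unit columns of $(e_i,M)$ shows that
$$
\text{(A1)}_i\iff \Delta_{Q,\,W\setminus P}\ \text{ has full row rank}. \tag{4.1}
$$
The matrix $D=\det(\Omega_{W,W})\,\Delta_{Q,W\setminus P}$ has polynomial entries. Hence (A1)$_i$ holds exactly where the polynomial $\rho_i(B,\Omega)=\det(DD^T)$ is nonzero. If it holds at one point, it holds generically.

Following DFW, a *half-collider path* from $v$ to $s$ has one of the forms
$$
v\to a\leftrightarrow\cdots\leftrightarrow s\qquad\text{or}\qquad v=a\leftrightarrow\cdots\leftrightarrow s .
$$
The number of bi-directed edges may be zero, and nodes may repeat. The nodes on the part from $a$ to $s$ form the *bi-directed portion*. We say that $i$ satisfies the *half-collider condition* if the subgraph induced by $W$ contains half-collider paths, one ending at each $s\in Q$, such that

- their starting nodes are distinct and lie in $W\setminus P$, and
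- their bi-directed portions are pairwise disjoint.

We link this condition to (4.1) through the sparse matrix
$$
A=\big(\Omega_{W,\,W\setminus Q},\ \Lambda_{W,\,W\setminus P}\big). \tag{4.2}
$$
Label the columns of its first block by $k'$, $k\in W\setminus Q$, and those of its second block by $k''$, $k\in W\setminus P$. Let $\Gamma_i$ be the bipartite graph of the entries that can be nonzero. That is, row $j$ is adjacent to $k'$ if $j=k$ or $k\leftrightarrow j$, and to $k''$ if $j=k$ or $k\to j$.

**Proposition 1.** *For each node $i$, the following are equivalent:*

*(a) Condition (A1)$_i$ holds for some $(B,\Omega)\in\Theta$.*

*(b) The graph $\Gamma_i$ has a matching that covers $W$.*

*(c) Node $i$ satisfies the half-collider condition.*

The proof is in Appendix A.1.

**Example 1.** Let $G$ have the edges $1\to2\to3$ and $2\leftrightarrow3$. For $i=3$ we have $P=Q=\{2\}$ and
$$
A=\begin{pmatrix}\omega_{11}&1\\0&-\beta_{21}\end{pmatrix}.
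$$
Row $1$ is matched to $1'$ and row $2$ to $1''$. The second pair is the half-collider path $1\to2$. If this edge is deleted from $G$, the second row vanishes and the update at node $3$ is never well-defined.

We can now state the characterization of DFW, which we prove in Appendix A.2.

**Theorem 3.** *For any mixed graph $G$ and any $N\ge|V|$, the following are equivalent:*

*(a) Every node satisfies the half-collider condition.*

*(b) For each finite number of iterations and generic $(Y,B_0,\Omega_0)$, all updates made by the BCD algorithm with data $Y$ and starting value $(B_0,\Omega_0)$ are well-defined.*

*If (a) fails, then no triple in $\mathcal X$ allows the first iteration to be completed with well-defined updates.*

A countable union of null sets is null. Under (a), almost every triple therefore gives a well-defined infinite sequence of updates.

**Corollary 1.** *Statement (a) of Theorem 3 can be decided in $O(|V|^{7/2})$ operations.*

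*Proof.* A maximum matching in a bipartite graph on $n$ vertices can be found in $O(n^{5/2})$ operations (Hopcroft and Karp, 1973). Apply this to the $|V|$ graphs $\Gamma_i$, each of which has fewer than $3|V|$ vertices. ∎

## 5. Discussion

The simplification rests on two observations. By (3.1), the determinant and the quadratic term of the block likelihood depend on the same vector, so feedback needs no combinatorial treatment. Through (4.2), the rank condition is tied to a matrix whose nonzero pattern is visible in the graph, so no theorem about minors of an inverse is needed.

The same matrix replaces the flow network from which DFW derive their $O(|V|^5)$ test. Their QR-based proof of Theorem 1 keeps a separate purpose, as it supplies a numerically stable way to evaluate the update.

## Appendix A. Proofs of claims in Section 4

### A.1. Proof of Proposition 1

*(a) ⟹ (b).* Take a pair that satisfies (4.1), and suppose $x^TA=0$. The first block of $A$ shows that $\xi=\Omega_{W,W}\,x$ is supported on $Q$. The second block then gives
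$$
\xi_Q^T\,\Delta_{Q,W\setminus P}=x^T\Lambda_{W,W\setminus P}=0 .
$$
Hence $\xi=0$ and $x=0$. So $A$ has a nonzero $|W|\times|W|$ minor. Any nonzero term in its Leibniz expansion is a matching in $\Gamma_i$ that covers $W$.

*(b) ⟹ (c).* Write $f(j)=k$ when row $j$ is matched to $k'$. Then $f$ is an injective partial map on $W$ that takes no value in $Q$. For each $s\in Q$, follow the sequence $s,f(s),f^2(s),\dots$ as long as it is defined.

No node occurs twice among these sequences. Indeed, if $f^p(s)=f^q(\tilde s)$ with $s,\tilde s\in Q$ and $p\le q$, then injectivity gives $s=f^{q-p}(\tilde s)$, which forces $p=q$ and $s=\tilde s$. The sequences are therefore finite, pairwise disjoint, bi-directed paths.

The last node $a_s$ of the sequence from $s$ is matched to a column $v_s''$. Thus $v_s\in W\setminus P$, and either $v_s=a_s$ or $v_s\to a_s$. The $v_s$ are distinct because no column is used twice. Reverse each sequence, and prefix the edge $v_s\to a_s$ when $v_s\ne a_s$. This gives the required paths.

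*(c) ⟹ (a).* Let the path to $s\in Q$ start at $v_s$, and let its bi-directed portion start at $a_s$. Let $J$ be the adjacency matrix of the graph on $V$ formed by the bi-directed edges on the paths. The bi-directed portions are distinct connected components of this graph.

The spectral radius of $J$ is less than $|V|$. So $\Omega=I-J/|V|$ is positive definite, and
$$
C:=\Omega_{W,W}^{-1}=\sum_{n\ge0}\big(J_{W,W}/|V|\big)^n .
$$
Entries of $C$ are positive within a component and zero between components. Hence the matrix $(C_{\tilde s,a_s})_{\tilde s,s\in Q}$ is diagonal with positive diagonal.

Suppose $k$ of the paths begin with a directed edge. Set $\beta_{a_sv_s}=-t$ for these paths, and set all other entries of $B$ to zero. As the $v_s$ are distinct,
$$
\Delta_{Q,v_s}=\begin{cases}C_{Q,v_s}+t\,C_{Q,a_s}&\text{if the path begins with } v_s\to a_s,\\ C_{Q,a_s}&\text{if } v_s=a_s .\end{cases}
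$$
The determinant of these $|Q|$ columns is a polynomial in $t$. Its coefficient of $t^k$ is $\prod_{s\in Q}C_{s,a_s}>0$. The polynomial $\det(I-B)$ is nonzero as well, since it equals one at $t=0$. Any $t$ that is a root of neither gives a pair in $\Theta$ satisfying (4.1). ∎

### A.2. Proof of Theorem 3

If the half-collider condition fails at $i$, then (A1)$_i$ fails everywhere by Proposition 1. By Theorem 2, the update at $i$ is never well-defined. This proves (b) ⟹ (a) and the final assertion.

Now assume (a). Let $\mathcal X_n\subseteq\mathcal X$ be the set of triples for which the first $n$ updates are well-defined. It suffices to show that $\mathcal X_n$ is nonempty and has the form $\{x\in\mathcal X:q_n(x)\ne0\}$ for a polynomial $q_n$.

*The set is nonempty.* We use the fixed-point idea of DFW. By Proposition 1, every $\rho_i$ is a nonzero polynomial, so their product is nonzero at some $(B,\Omega)\in\Theta$. Since $N\ge|V|$, we may choose $Y$ with $S=K^{-1}$ for this pair. By (2.1), the pair maximizes $\ell$ globally and hence solves every block update problem. By the last sentence of Theorem 2, every update is well-defined and returns the same pair. This triple lies in all $\mathcal X_n$.

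*The polynomial exists.* Call a map *regular* on a set if it is a quotient of polynomials whose denominator has no zero there. Compositions of regular maps are regular.

On $\{x\in\mathcal X:\rho_i\ne0\}$, the number $d$ for node $i$ is regular, because it is computed by ring operations and inversion of $\Omega_{W,W}$ and $X^TX$. Let $p_i$ be the product of $\rho_i$ and the numerator of $d$. By Theorem 2, the update at $i$ is well-defined exactly where $p_i\ne0$. By Theorem 1(i) and (3.2), the updated triple is regular on that set.

Start with $q_0=1$ and the identity map. Suppose that $q_n$ has been found and that the triple after $n$ updates is a regular map $\phi/h$ on $\mathcal X_n$, with $h$ a common denominator. If the next node is $i$, take
$$
q_{n+1}=q_n\cdot h^{\deg p_i}\,p_i(\phi/h).
$$
This is a polynomial, and within $\mathcal X$ it is nonzero exactly on $\mathcal X_{n+1}$. On that set the triple after $n+1$ updates is a composition of regular maps, which completes the induction. ∎
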